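\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\e}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\I}{\mathcal{I}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\PP}{\mathcal{P}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{A short proof of weak chaos and overlap bounds\\ in some mixed $p$-spin models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give short proofs of the theorems of Chen and Panchenko on chaos in disorder and temperature in mixed $p$-spin models, under their assumptions on the parameters. Weak chaos follows from Gaussian integration by parts against one auxiliary field, without the Parisi formula or the Ghirlanda-Guerra identities. For models with sufficiently many even interactions, we then use the differentiability of the Parisi formula to show that weak chaos by itself implies their asymptotic bounds on the overlap in terms of the Parisi measures. No Ghirlanda-Guerra identities for the coupled system are needed.
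\end{abstract}

\section{Introduction and main results.}

A spin glass is called chaotic if a small change of its disorder or temperature moves the Gibbs measure to an unrelated part of the configuration space. The notion comes from the physics papers \cite{FH,BM}, and chaos in disorder was established for even-spin models in \cite{Chatt,Chen13}. Chen and Panchenko \cite{CP} treated both kinds of perturbation in a class of mixed $p$-spin models that allows odd interactions. They showed that the overlap between the two systems, or its absolute value, concentrates near its Gibbs average, and they bounded it in terms of the Parisi measures. Their tool was an extension of the Ghirlanda-Guerra identities \cite{GG} to coupled systems. The same identities, together with free energy bounds, later gave concentration near a constant for certain even models \cite{Chen14,Pan16}. Related questions are settled in \cite{Eldan}, on disorder chaos for the ground state, and in the preprint \cite{AL}, on temperature chaos in the SK model with zero field. The purpose of this paper is to prove the four theorems of \cite{CP} without the coupled identities.

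For $\sigma\in\Sigma_N=\{-1,+1\}^N$ and $j\in\{1,2\}$, let
\[
H^j(\sigma)=\sum_{p\geq 1}\beta_{j,p}H_p^j(\sigma),\qquad
H_p^j(\sigma)=\frac{1}{N^{(p-1)/2}}\sum_{i_1,\ldots,i_p\leq N}g^j_{i_1,\ldots,i_p}\sigma_{i_1}\cdots\sigma_{i_p},
\]
where $\sum_p 2^p\beta_{j,p}^2<\infty$. The pairs $(g^1_{i_1,\ldots,i_p},g^2_{i_1,\ldots,i_p})$ are independent Gaussian vectors with standard marginals. Thus $\e H^j_p(\sigma)H^j_p(\sigma')=NR(\sigma,\sigma')^p$, where $R(\sigma,\sigma')=N^{-1}\sum_i\sigma_i\sigma_i'$ is the overlap. The Gibbs measures are $G^j(\sigma)=\exp H^j(\sigma)/Z^j$. Given the disorder, we sample $\sigma^1,\sigma^2,\ldots$ from $G^1$ and $\rho^1,\rho^2,\ldots$ from $G^2$, all independently. We write $\la\cdot\ra$ for the average over these replicas and set
\[
R_{l,l'}=R(\sigma^l,\rho^{l'}),\qquad Q_{l,l'}=R(\sigma^l,\sigma^{l'}).
\]

\smallskip\noindent
\textbf{Weak forms of chaos.} Let $\I_j=\{p:\beta_{j,p}\neq0\}$, and let $\I_j^e$ and $\I_j^o$ consist of its even and odd elements. We say that the disorder is perturbed in degree $p$ if, for all $(i_1,\ldots,i_p)$,
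\begin{equation}\label{corr}
p\in\I_1\cap\I_2\quad\mbox{and}\quad \e g^1_{i_1,\ldots,i_p}g^2_{i_1,\ldots,i_p}=t_p\in[0,1).
\end{equation}

\begin{theorem}\label{ThWD}
If \eqref{corr} holds for some $p$, then
\begin{equation}\label{Weven}
\lim_{N\to\infty}\e\bigl\la(|R_{1,1}|-\la|R_{1,1}|\ra)^2\bigr\ra=0.
\end{equation}
If this $p$ is odd, then also
\begin{equation}\label{Wodd}
\lim_{N\to\infty}\e\bigl\la(R_{1,1}-\la R_{1,1}\ra)^2\bigr\ra=0.
\end{equation}
\end{theorem}

For perturbations of the temperature we recall the conditions of \cite{CP}. Write $\A\in\C_0$ if the constants and the powers $(x^q)_{q\in\A}$ span a dense subspace of $C[0,1]$. (The constants are implicit in \cite{CP} and explicit in \cite{Chen14}.) For $*\in\{e,o\}$, condition $({\rm C}_1^*)$ asks for at least one of the following:
\begin{enumerate}
\item[(i)] some $p\in\I_2^*$ does not belong to $\I_1^*$;
\item[(ii)] the ratio $\beta_{2,q}/\beta_{1,q}$ has a constant value $\tau$ on a set $\A\subseteq\I_1^*$ with $\A\in\C_0$, and a different value $\tau'$ at some $p\in\I_1^*$.
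\end{enumerate}
Exchanging the two systems gives $({\rm C}_2^*)$. Condition $({\rm C}^o)$ means that $({\rm C}_1^o)$ and $({\rm C}_2^o)$ both hold. The weaker condition $({\rm C}^e)$ means that, for each $j$, at least one of $({\rm C}_j^e)$ and $({\rm C}_j^o)$ holds.

\begin{theorem}\label{ThWT}
Suppose that the systems have the same disorder, $g^1=g^2$. Then \eqref{Weven} holds under $({\rm C}^e)$, and \eqref{Wodd} holds under $({\rm C}^o)$.
\end{theorem}

These are Theorems 1 and 2 of \cite{CP}. There, Theorem \ref{ThWT} rests on the concentration of each $p$-spin energy, and hence on the Parisi formula. The resulting identities are then combined by polynomial approximation. We apply that approximation to the Hamiltonians instead. It produces a field that is almost uncorrelated with $H^1$, and such a field is small under $G^1$ by a second moment computation. No information on the individual energies is required. For Theorem \ref{ThWD} the field is exactly independent of $H^1$, and our computation is essentially the one in \cite{CP}.

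\smallskip\noindent
\textbf{Toward strong chaos.} The remaining results refer to Parisi measures, so we need a link between these measures and the model. We use the same one as \cite{CP}. Consider one system, with coefficients $\beta=(\beta_p)$ satisfying $\sum_p2^p\beta_p^2<\infty$ and partition function $Z$. The Parisi formula \cite{Tal06,Pan14} gives its limiting free energy $\PP(\beta)$ as a minimum over probability measures on $[0,1]$, and a minimizer $\mu$ is called a Parisi measure. The limit is differentiable in each coefficient (\cite{TalPM,Pan08}, \cite[Section 3.7]{PanBook}):
\begin{equation}\label{Parisi}
\lim_{N\to\infty}\frac1N\,\e\log Z=\PP(\beta),\qquad
\frac{\partial\PP}{\partial\beta_p}=\beta_p\Bigl(1-\int_0^1x^p\,d\mu(x)\Bigr).
\end{equation}
This is the only result on spin glasses that our proofs quote, and we need it only for even $p$.

If $\I_j^e\in\C_0$, then \eqref{Parisi} determines the Parisi measure $\mu_j$ of system $j$. Put
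\[
c_j=\min{\rm supp}\,\mu_j\ \mbox{ if }\I_j^e\in\C_0,\qquad c_j=1\ \mbox{ otherwise}.
\]

\begin{theorem}\label{ThS}
If the two systems satisfy \eqref{Weven}, then for every $\varepsilon>0$,
\begin{equation}\label{Strong}
\lim_{N\to\infty}\e\bigl\la I\bigl(|R_{1,1}|>\sqrt{c_1c_2}+\varepsilon\bigr)\bigr\ra=0.
\end{equation}
\end{theorem}

Combining this with Theorems \ref{ThWD} and \ref{ThWT} gives the following.

\begin{theorem}\label{ThCP}
Suppose that \eqref{corr} holds for some $p$, or that $g^1=g^2$ and $({\rm C}^e)$ holds. If $\I_j^e\in\C_0$ for some $j$, then every limit point of the law of $|R_{1,1}|$ under $\e\la\cdot\ra$ is supported in $[0,\sqrt{c_j}]$. If $\I_j^e\in\C_0$ for both $j$, then it is supported in $[0,\sqrt{c_1c_2}]$.
\end{theorem}

This contains Theorems 3 and 4 of \cite{CP}, where the second conclusion requires in addition an odd $p$ in \eqref{corr} or condition $({\rm C}^o)$. The bounds in \cite{CP} are displayed without $\varepsilon$, but what is proved there is the statement about limit laws, and they have to be read in this way. Indeed, $c_j=0$ for an even model with $\I_j^e\in\C_0$ by \cite[Theorem 4]{Chen14}, while $R_{1,1}\neq0$ whenever $N$ is odd.

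To prove Theorem \ref{ThS} we find many replicas in each system whose mutual overlaps are at most about $c_j$, and apply the Cauchy-Schwarz inequality. This plan is taken from \cite{CP}. There the replicas are found only with positive probability, so they must be constructed jointly in the two systems and jointly with a large value of $R_{1,1}$. This is what calls for the coupled identities. We show that in a single system they are available with probability tending to one over the disorder, after which the coupling is irrelevant.

The proofs apply equally to the sphere of radius $\sqrt N$, with integrals in place of sums. Theorems \ref{ThWD} and \ref{ThWT} then need no further restriction. Theorems \ref{ThS} and \ref{ThCP} hold whenever the spherical version of \eqref{Parisi} does, which includes the case $\I_1\cup\I_2\subseteq2\mathbb{N}\cup\{1\}$ considered in \cite{CP} (see \cite{TalSph}).

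\section{Integration by parts against an auxiliary field.}

Let $Y$ be a finite linear combination of the processes $H_p^j$, with coefficients that do not depend on $N$. Then $\e Y(\sigma)^2\leq vN$ for some constant $v$. Suppose that
\begin{equation}\label{cov}
\e Y(\sigma)H^j(\sigma')=N\psi_j(R(\sigma,\sigma')),\qquad j=1,2,
\end{equation}
for some polynomials $\psi_1,\psi_2$. For a smooth function $\Phi$ of $(H^1,H^2)$ with bounded gradient, let $D_\sigma\Phi$ be its derivative in the direction $\bigl(\psi_1(R(\sigma,\cdot)),\psi_2(R(\sigma,\cdot))\bigr)$. Gaussian integration by parts reads
\begin{equation}\label{IBP}
\e Y(\sigma)\Phi=N\,\e D_\sigma\Phi,
\end{equation}
and the Gibbs weights satisfy
\begin{equation}\label{DG}
D_\sigma\log G^j(\sigma')=\psi_j(R(\sigma,\sigma'))-\sum_{\sigma''}G^j(\sigma'')\psi_j(R(\sigma,\sigma'')).
\end{equation}
Statements that involve only the first system, such as \eqref{small} below, require \eqref{cov} only for $j=1$. We write $\|\cdot\|$ for the supremum norm on $[-1,1]$.

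\begin{lemma}\label{LemY}
We have
\begin{equation}\label{small}
y:=\frac1N\bigl(\e\la Y(\sigma^1)^2\ra\bigr)^{1/2}\leq2\|\psi_1\|+\sqrt{v/N}
\end{equation}
and, for every $p\geq1$,
\begin{equation}\label{key}
\frac12\,\e\bigl\la(R_{1,1}^p-R_{1,2}^p)^2\bigr\ra\leq4\|\psi_1\|+2\|\psi_2-x^p\|+\sqrt{v/N}.
\end{equation}
\end{lemma}

\begin{proof}[\textbf{\textup{Proof}}]
Integrate by parts one factor $Y(\sigma)$ in $\e Y(\sigma)^2G^1(\sigma)$ and sum over $\sigma$. The other factor contributes its variance, so
\[
y^2\leq\frac vN+\frac1N\,\e\bigl\la Y(\sigma^1)(\psi_1(1)-\psi_1(Q_{1,2}))\bigr\ra\leq\frac vN+2\|\psi_1\|y.
\]
This gives \eqref{small}. Next, \eqref{IBP} with $\Phi=G^1(\sigma)G^2(\rho)$ yields
\[
\frac1N\,\e\la Y(\sigma^1)R_{1,1}^p\ra
=\e\bigl\la R_{1,1}^p\bigl(\psi_1(1)-\psi_1(Q_{1,2})+\psi_2(R_{1,1})-\psi_2(R_{1,2})\bigr)\bigr\ra.
\]
The left side is at most $y$. Therefore
\[
\e\bigl\la R_{1,1}^p(R_{1,1}^p-R_{1,2}^p)\bigr\ra\leq y+2\|\psi_1\|+2\|\psi_2-x^p\|,
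\]
and \eqref{key} follows from \eqref{small} and the symmetry between $\rho^1$ and $\rho^2$.
\end{proof}

Lemma \ref{LemY} is all that Theorems \ref{ThWD} and \ref{ThWT} require. The rest of this section prepares Theorem \ref{ThS}. It concerns one system, say the first, and we drop the index $j$. The next lemma is known \cite{Pan10}. For completeness we derive it from \eqref{Parisi} by an exponential Markov inequality, in the manner of \cite{AC}.

\begin{lemma}\label{LemE}
For $p\in\I^e$ and $m_p=\beta_p(1-\int x^p\,d\mu)$, we have $\e\la|H_p(\sigma^1)/N-m_p|\ra\to0$. If $\I^e\in\C_0$, then the law of $|Q_{1,2}|$ under $\e\la\cdot\ra$ converges weakly to $\mu$.
\end{lemma}

\begin{proof}[\textbf{\textup{Proof}}]
Let $X=H_p(\sigma^1)/N-m_p$, and regard $\PP$ as a function of $\beta_p$ alone. The Gaussian Poincar\'e inequality gives ${\rm Var}(\log Z)=O(N)$, so by \eqref{Parisi}, for each $\lambda$,
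\[
\frac1N\log\la e^{\lambda NX}\ra\to\PP(\beta_p+\lambda)-\PP(\beta_p)-\lambda m_p
\]
in probability. The limit is $o(\lambda)$ as $\lambda\to0$. Hence, given $\varepsilon>0$, for small enough $\lambda>0$,
\[
\la I(|X|>\varepsilon)\ra\leq e^{-\lambda\varepsilon N}\la e^{\lambda NX}+e^{-\lambda NX}\ra\to0
\]
in probability. Since $\e\la X^2\ra$ is bounded by \eqref{small}, we get $\e\la|X|\ra\to0$. Finally, $\e\la H_p(\sigma^1)\ra=N\beta_p(1-\e\la Q_{1,2}^p\ra)$ by \eqref{IBP}. Thus $\e\la Q_{1,2}^p\ra\to\int x^p\,d\mu$ for all $p\in\I^e$, and the second claim follows by density.
\end{proof}

Given $d>0$, define
\begin{equation}\label{W}
B_k=\bigl\{|Q_{l,l'}|\leq d\mbox{ for all }1\leq l<l'\leq k\bigr\},\qquad W_k=\la I_{B_k}\ra.
\end{equation}

\begin{proposition}\label{Prop}
Suppose that $\I^e\in\C_0$, $d>\min{\rm supp}\,\mu$ and $\mu(\{d\})=0$. Then $\p(W_n\leq\delta_N)\to0$ for every $n\geq1$ and every positive sequence $\delta_N\to0$.
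\end{proposition}

This fact can also be extracted from the ultrametric description of the Gibbs measure \cite{PanBook}, which we avoid. We add one replica at a time by a union bound, as in \cite[Lemma 4]{CP} and earlier in \cite[Lemma 1]{Pan11}. The new ingredient is a weight $F$ that singles out the disorder for which $W_n$ is small, yet varies too slowly to affect integration by parts.

\begin{proof}[\textbf{\textup{Proof}}]
We may assume that $\delta_N<1$, and that $d<1$, since otherwise $W_n=1$. Let
\[
s=\frac{1}{\log(1/\delta_N)}\to0,\qquad F=1-W_n^s\in[0,1].
\]
On the event $\{W_n\leq\delta_N\}$ we have $F\geq1-e^{-1}$, so it suffices to show that $\e F\to0$. Since $w(1-w^s)\leq sw\log(1/w)\leq s$ for $0<w\leq1$,
\begin{equation}\label{FW}
FW_n\leq s.
\end{equation}

Fix $p\in\I^e$ and take $Y=H_p/\beta_p$, whose covariance with $H$ is given by $\psi(x)=x^p$. As $W_n$ is a sum of products of $n$ Gibbs weights, \eqref{DG} gives $|D_\sigma W_n|\leq2nW_n$, and so $|D_\sigma F|\leq2ns$. (If the sum is empty, $F$ is constant.) Applying \eqref{IBP} to $\Phi=FG(\sigma^1)\cdots G(\sigma^k)$ and summing over $B_k$, we obtain
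\[
\frac1N\,\e F\la I_{B_k}Y(\sigma^1)\ra
=\e F\Bigl\la I_{B_k}\Bigl(1+\sum_{l=2}^k\psi(Q_{1,l})-k\psi(Q_{1,k+1})\Bigr)\Bigr\ra+O(s).
\]
By Lemma \ref{LemE}, the left side equals $(1-\int\psi\,d\mu)\,\e FW_k+o(1)$. In other words, the Ghirlanda-Guerra relation survives the insertion of $F$:
\begin{equation}\label{GGF}
k\,\e F\la I_{B_k}\psi(Q_{1,k+1})\ra
=\e FW_k\int\psi\,d\mu+\sum_{l=2}^k\e F\la I_{B_k}\psi(Q_{1,l})\ra+o(1).
\end{equation}
This relation is linear in $\psi$ and holds for constants. Since $\I^e\in\C_0$, it holds for all even continuous $\psi$. It also holds for $\psi(x)=I(|x|>d)$. Indeed, replace this function by an even continuous one with values in $[0,1]$ that differs from it only where $||x|-d|\leq\varepsilon$. By Lemma \ref{LemE}, the terms of \eqref{GGF} change in total by at most $2k\mu([d-\varepsilon,d+\varepsilon])+o(1)$, and we can let $\varepsilon\downarrow0$ after $N\to\infty$.

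For this indicator the sum over $l$ in \eqref{GGF} vanishes, and $\int\psi\,d\mu=1-a$, where $a=\mu([0,d])>0$. The union bound and symmetry give $W_{k+1}\geq W_k-k\la I_{B_k}\psi(Q_{1,k+1})\ra$, and hence
\[
\e FW_{k+1}\geq a\,\e FW_k-o(1).
\]
Starting from $W_1=1$ and using \eqref{FW}, we conclude that
\[
a^{n-1}\e F\leq\e FW_n+o(1)\leq s+o(1)\to0.\qedhere
\]
\end{proof}

\section{Proof of the main results.}

\begin{proof}[\textbf{\textup{Proof of Theorems \ref{ThWD} and \ref{ThWT}}}]
We first show that
\begin{equation}\label{row}
\e\bigl\la(R_{1,1}^p-R_{1,2}^p)^2\bigr\ra\to0
\end{equation}
for the degree $p$ that appears in \eqref{corr}, (i) or (ii). Under \eqref{corr} or (i) take, respectively,
\[
Y=\frac{H_p^2-t_pH_p^1}{\beta_{2,p}(1-t_p^2)}\qquad\mbox{or}\qquad Y=\frac{H_p^2}{\beta_{2,p}}.
\]
In both cases $\psi_1=0$ and $\psi_2=x^p$, so \eqref{row} follows from \eqref{key}.

Under (ii), with $g^1=g^2$, fix $\varepsilon>0$. Since $\A\in\C_0$, there is a finite sum $P(x)=\sum_{q\in\A}a_qx^q$ such that $|x^p-P(x)|\leq\varepsilon$ on $[0,1]$. No constant term is needed, because all these powers vanish at zero. They also have the same parity, so the bound holds on $[-1,1]$. Take
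\[
Y=\frac{1}{\tau'-\tau}\Bigl(\frac{H_p^1}{\beta_{1,p}}-\sum_{q\in\A}a_q\frac{H_q^1}{\beta_{1,q}}\Bigr).
\]
Then
\[
\psi_1=\frac{x^p-P}{\tau'-\tau},\qquad\psi_2=\frac{\tau'x^p-\tau P}{\tau'-\tau}=x^p+\tau\psi_1.
\]
The right side of \eqref{key} is at most $(4+2|\tau|)\varepsilon/|\tau'-\tau|+\sqrt{v/N}$. Letting $N\to\infty$ and then $\varepsilon\to0$ proves \eqref{row}.

The map $x\mapsto|x|^{1/p}$ is uniformly continuous on $[-1,1]$ and the overlaps are bounded. So \eqref{row} implies that $|R_{1,1}|-|R_{1,2}|\to0$ in $L^2$. Under \eqref{corr} or $({\rm C}^e)$ the same argument applies with the systems exchanged, possibly with another degree, and gives $|R_{1,2}|-|R_{2,2}|\to0$. Hence
\[
2\,\e\bigl\la(|R_{1,1}|-\la|R_{1,1}|\ra)^2\bigr\ra=\e\bigl\la(|R_{1,1}|-|R_{2,2}|)^2\bigr\ra\to0,
\]
which is \eqref{Weven}. Under \eqref{corr} with odd $p$, or under $({\rm C}^o)$, both degrees can be taken odd. Using the real root $x\mapsto x^{1/p}$ we can then omit the absolute values, and we get \eqref{Wodd}.
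\end{proof}

\begin{proof}[\textbf{\textup{Proof of Theorems \ref{ThS} and \ref{ThCP}}}]
Assume \eqref{Weven} and fix $\varepsilon>0$. Choose $d_1>c_1$, $d_2>c_2$ and $n$ such that
\[
b:=\Bigl(d_1^2+\frac1n\Bigr)^{1/2}\Bigl(d_2^2+\frac1n\Bigr)^{1/2}<\bigl(\sqrt{c_1c_2}+\varepsilon\bigr)^2,
\]
and such that $d_j$ is not an atom of $\mu_j$ when $\I_j^e\in\C_0$. Let $B^{(j)}$ and $W^{(j)}$ denote the event $B_n$ and the weight $W_n$ of \eqref{W} for the replicas of system $j$, with $d=d_j$. If $\I_j^e\notin\C_0$, then $d_j>1$ and $W^{(j)}=1$.

The average $S=n^{-2}\sum_{l,l'\leq n}(R_{l,l'})^2$ is the scalar product of the vectors
\[
\frac{1}{nN}\sum_{l\leq n}\sigma^l\otimes\sigma^l\qquad\mbox{and}\qquad\frac{1}{nN}\sum_{l\leq n}\rho^l\otimes\rho^l.
\]
On $B^{(1)}\cap B^{(2)}$ their squared norms are at most $d_1^2+1/n$ and $d_2^2+1/n$, so $S\leq b$ by the Cauchy-Schwarz inequality. Given the disorder, the two events are independent. With $r=\la(R_{1,1})^2\ra$, it follows that
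\begin{equation}\label{final}
(r-b)_+\,W^{(1)}W^{(2)}\leq\la|S-r|\ra\leq\bigl\la|(R_{1,1})^2-r|\bigr\ra.
\end{equation}
By \eqref{Weven}, the expectation $\eta_N$ of the right side tends to zero. Let $\delta_N=(\eta_N+1/N)^{1/3}$. Since $r\leq1$, inequality \eqref{final} and Proposition \ref{Prop} give
\[
\e(r-b)_+\leq\frac{\eta_N}{\delta_N^2}+\p(W^{(1)}\leq\delta_N)+\p(W^{(2)}\leq\delta_N)\to0.
\]
Therefore $\e\la((R_{1,1})^2-b)_+\ra\leq\eta_N+\e(r-b)_+\to0$, and \eqref{Strong} follows by Markov's inequality and the choice of $b$. This proves Theorem \ref{ThS}.

The hypotheses of Theorem \ref{ThCP} imply \eqref{Weven} by Theorems \ref{ThWD} and \ref{ThWT}. Both of its conclusions then follow from \eqref{Strong}, because $c_1c_2\leq c_j$.
\end{proof}

\end{document}
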